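# A sector theorem for quasi-birth-and-death processes and Abate–Whitt methods that are uniform in time and rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of a Laplace transform are needed in the transient analysis of a continuous-time, level-independent quasi-birth-and-death (QBD) process with $d$ phases. We prove that the first-passage transform $G(s)$ extends analytically to the sector $|\arg s|<\pi/2+c/d^2$, with a bound that depends only on $d$. The order $d^{-2}$ is optimal.

It follows that a single Abate–Whitt method with $O(d^2\log(1/\varepsilon)+d^5\log d)$ nodes computes, in exact arithmetic, the first-passage distribution with error $\varepsilon$ for all transition rates and all times. For $d\ge 11$ and $\varepsilon\le d^{-12}$, order $d^2\log(1/\varepsilon)$ nodes are necessary. We also obtain a uniform method for the transition probabilities among $d_0$ arbitrary boundary states. Its number of nodes is polynomial in $d$ and $d_0$, with exponents that we do not optimize, and linear in $\log(1/\varepsilon)$.

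## 1 Introduction

An *Abate–Whitt method* [1] recovers a function $f$ from its Laplace transform $\widehat f(s)=\int_0^\infty e^{-st}f(t)\,dt$ through the formula

$$
f_N(t)=\sum_{n=1}^N\frac{w_n}{t}\,\widehat f\Big(\frac{\beta_n}{t}\Big).\tag{1}
$$

In queuing theory each value of $\widehat f$ requires the solution of a nonlinear matrix equation, so the cost is governed by $N$.

Deniskin and Poloni [6] bound the error of (1) by the error of a rational approximation of $e^z$ on a domain $\Omega$. For phase-type distributions and fluid queues, their domains grow in proportion to $\lambda t$, where $\lambda$ is a uniformization rate. A longer horizon or a stiffer model therefore calls for a new method with more nodes. They observe that no method is accurate for all exponentials, and they ask for results on further classes of functions.

We ask whether, for a class of queuing models, the dependence on $\lambda t$ is needed at all. We consider QBD processes [10], the discrete-level counterpart of fluid queues, under two restrictions.

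- The process runs in continuous time, has $d$ phases, and is level-independent outside a finite boundary. Its rates are arbitrary, and we assume nothing about drift, irreducibility or reversibility.
- We count evaluations of the transform in exact arithmetic.

Our main result (Theorem 5.2) is that the first-passage transform $G(s)$ is analytic for $|\arg s|<\pi/2+c/d^2$ and bounded there by $\exp(Cd^3\log d)$. Hence one method serves for the first-passage distributions of all $d$-phase QBDs at all times (Theorem 7.2). An example shows that both statements have the right order (Theorem 7.3). In particular, for $d\ge11$ and $\log(1/\varepsilon)\ge d^3\log d$, the least number of nodes of such a method is

$$
N=\Theta\big(d^2\log(1/\varepsilon)\big).
$$

In a thinner sector, we also treat the transition probabilities of a QBD with an arbitrary finite boundary (Theorem 6.1).

The closest earlier result is the theorem of Dmitriev and Dynkin [7]: a Markov generator with $d$ states has no nonzero eigenvalue with $|\arg s|<\pi/2+\pi/d$. It gives no information on a QBD, which has infinitely many states and whose spectrum can be tangent to the imaginary axis. Passage-time transforms of QBDs are in routine use [16], and for fluid models the dominant real singularity has been studied [2]. Fast inversion of transforms that are *known* to be sectorial is also well understood [14, 15]. We are not aware of an earlier rate-independent sector for QBDs.

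The proof has three steps. In Section 3 we replace the unit circle in the Wiener–Hopf factorization with a contour that is tilted at every root of unity of order at most $d$; this excludes branch points. In Section 4 we exclude poles by an energy estimate, after shifting the levels according to a minimum-cost problem. In Section 5 we write $G$ as a quotient of two functions whose size does not depend on the rates. Section 6 deals with boundaries and Section 7 with inversion.

Several ingredients have precedents. Lemma 3.3 adapts the extreme-point argument of [7], and the same roots of unity appear in Karpelevich's theorem [9]. Joint deformation of the time and space contours is used for Lévy processes in [4]. Sector estimates from cycle decompositions appear in [12], and factorization theorems based on numerical ranges in [11]. Contour moments like those of Section 5 are used in eigenvalue solvers [3]. The quadratic order is the one known for shortest paths in one-counter systems [5], where coprime cycles play the same role as in Theorem 7.3.

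### 1.1 Notation

We write $\|\cdot\|_\infty$ for the maximum norm and its operator norm, $\mathbf 1$ for the vector of ones, and

$$
\Sigma_\theta=\{s\ne0:\ |\arg s|<\pi/2+\theta\}.
$$

Throughout, $d\ge2$, and $c,C$ denote positive absolute constants that may change from line to line. We set $\phi=c_*/d^2$, where $c_*$ is a small absolute constant fixed at the end of Section 4. Until then, $c$ and $C$ do not depend on $c_*$.

## 2 Laplace transforms of QBD processes

A *symbol* is a function $A(z)=A_{-1}z^{-1}+A_0+A_1z$ whose real $d\times d$ coefficients are nonnegative, except for the diagonal of $A_0$, and satisfy $A(1)\mathbf 1=0$. If only $A(1)\mathbf 1\le0$ is required, we call $A$ a *subsymbol*. An *edge* $e$ from $k$ to $j$, with displacement $a_e\in\{-1,0,1\}$, is a positive entry $q_e=(A_{a_e})_{kj}$. For a symbol,

$$
(A(z)x)_k=\sum_{e:\,k\to j}q_e\,(z^{a_e}x_j-x_k).\tag{2}
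$$

The associated QBD jumps from level $n$ and phase $k$ to level $n+a_e$ and phase $j$ at rate $q_e$. Start it at level $1$ in phase $k$, and let $\tau$ be the hitting time of level $0$. We define

$$
F_{kj}(t)=\mathbb P[\tau\le t,\ \text{the phase at time }\tau\text{ is }j],\qquad G(s)=\int_0^\infty e^{-st}\,dF(t)=s\widehat F(s).
$$

For $\Re s>0$ we have $\|G(s)\|_\infty<1$, and conditioning on the first jump gives $A_{-1}+(A_0-sI)G+A_1G^2=0$. This equation is equivalent to the factorization

$$
z\,(sI-A(z))=L_s(z)\,(zI-G(s)),\qquad L_s(z)=sI-A_0-A_1G(s)-zA_1.\tag{3}
$$

For $\sigma>0$ let $\rho(\sigma)=\mathbf 1-G(\sigma)\mathbf 1$. Its entries are positive, nondecreasing and concave in $\sigma$, so

$$
\rho(u)\le(1+u/\sigma)\,\rho(\sigma)\qquad(u>0).\tag{4}
$$

**Lemma 2.1.** *Let $\sigma>0$ and $D=\operatorname{diag}\rho(\sigma)$. Then $L_\sigma(z)D=\sigma I-\widetilde A(z)$, where $\widetilde A$ is a symbol with $\widetilde A_{-1}=0$. In particular, $L_\sigma(z)$ is invertible for $|z|\le1$.*

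*Proof.* The sign conditions on $\widetilde A$ are clear from the definition of $L_\sigma$. By (3), $L_\sigma(1)\rho(\sigma)=\sigma\mathbf 1$, so $\widetilde A(1)\mathbf 1=0$. Thus $\sigma I-\widetilde A(z)$ is strictly diagonally dominant for $|z|\le1$. ∎

## 3 A contour through the roots of unity

When $s$ crosses the imaginary axis, zeros of $\det(sI-A(z))$ can cross the unit circle. We construct a contour that they avoid, whatever the rates are.

### 3.1 Construction

Let $\Xi$ be the set of numbers $2\pi p/q$, in lowest terms, with $1\le q\le d$. Let $\delta(\xi)=\operatorname{dist}(\xi,\Xi)$. The point $\xi_0=2\pi p/q$ is at distance at least $2\pi/(qd)$ from the rest of $\Xi$. With $r_q=1/(100qd)$, we set

$$
g(\xi_0+u)=\begin{cases}-u,&|u|\le r_q,\\ -\operatorname{sgn}(u)\,(2r_q-|u|),&r_q\le|u|\le2r_q,\end{cases}
$$

and $g=0$ outside these disjoint intervals. Then $|g|\le\delta$ and $|g|\le1/(100d)$. For $|\psi|\le2\phi$ we define the Jordan curve

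$$
\Gamma_\psi=\{e^{\eta+i\xi}:\ \sinh\eta=\tan\psi\,\sin g(\xi)\},
$$

and we write $\Gamma=\Gamma_\phi$. The curve $\Gamma_0$ is the unit circle. We call the part of $\Gamma$ with $|\xi-\xi_0|\le r_q$ a *central arc*. It lies on a circle through $\pm e^{i\xi_0}$.

**Lemma 3.1.** *Let $e^{\eta+i\xi}\in\Gamma_\psi$, let $m$ be an integer with $|m|\le d$, and let $\vartheta\equiv m\xi\pmod{2\pi}$. Then $|\eta|\le|\tan\psi|/(100d)$, and*

$$
|m|\,\delta(\xi)\le|\vartheta|,\qquad|m\eta|\le|\vartheta\tan\psi|,\qquad|m\eta+\vartheta\tan\psi|\le Cd\,|\psi|\,\vartheta^2.\tag{5}
$$

*Proof.* We have $|\eta|\le|g\tan\psi|$ and $|\eta-g\tan\psi|\le C|\psi||g|^3$. If $m\ne0$, then $\xi-\vartheta/m\in\Xi$. These facts give all claims but the last.

If $|\vartheta|>1/(100d)$, the last claim follows from $|m\eta+\vartheta\tan\psi|\le2|\vartheta\tan\psi|$. Otherwise either $m=\vartheta=0$, or $\xi-\vartheta/m$ has denominator $q\le|m|$ and $|\vartheta/m|\le r_q$. In the second case $mg=-\vartheta$, so the left-hand side is at most $C|\psi||m||g|^3\le C|\psi|\vartheta^2$. ∎

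### 3.2 Resolvent bounds

**Definition 3.2.** Let $|\psi|\le2\phi$. The point $z=e^{\eta+i\xi}$ is *$\psi$-admissible* if $|m\eta+\vartheta\tan\psi|\le\vartheta^2/(2d)$ for all integers $|m|\le d$ and all $\vartheta\equiv m\xi\pmod{2\pi}$.

By (5), if $c_*$ is small, every point of $\Gamma_\psi$ satisfies this inequality even with $4d$ in place of $2d$.

**Lemma 3.3.** *Let $A$ be a subsymbol, let $z$ be $\psi$-admissible, and let $\Re(e^{-i\psi}s)>0$. Then*

$$
\|(sI-A(z))^{-1}\|_\infty\le C/\Re(e^{-i\psi}s).
$$

*Proof.* Let $x\ne0$. We say that there is an *ascent* from $k$ to $j$ with displacement $a\in\{-1,0,1\}$ if $x_k\neq0$ and $w=z^ax_j/x_k$ satisfies $\Re(e^{-i\psi}(w-1))>0$. In that case $w=e^{u+iv}$ with $|v-\psi|<\pi/2$, and

$$
u>\log\cos\psi-\log\cos(v-\psi)\ge-v\tan\psi+v^2/2.
$$

Suppose that at most $d$ ascents form a closed chain, with total displacement $m$. Along it $\sum u=m\eta$ and $\vartheta:=\sum v\equiv m\xi$. Summing the inequalities gives $m\eta+\vartheta\tan\psi>\vartheta^2/(2d)$, which contradicts admissibility.

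Now start from an index where $|x_k|$ is largest and follow ascents. No index repeats, so in fewer than $d$ steps we reach an index $k$ with no ascent. Each step multiplies the modulus by at least $e^{-|\eta|}\cos\psi$, and admissibility with $m=d$ gives $|\eta|\le C/d$. Hence $|x_k|\ge c\|x\|_\infty$. By (2),

$$
\Re\big(e^{-i\psi}\,((sI-A(z))x)_k/x_k\big)\ge\Re(e^{-i\psi}s),
$$

and a negative row sum of $A(1)$ only increases the left-hand side. The claim follows. ∎

**Corollary 3.4.** *If $G_0$ is a $d\times d$ substochastic matrix and $z=e^{\eta+i\xi}\in\Gamma$ with $\xi\notin\Xi$, then*

$$
\|(zI-G_0)^{-1}\|_\infty\le C(d^3+1/\phi)/\delta(\xi).
$$

*Proof.* Suppose that $z'=e^{-\kappa}z$ is $\psi$-admissible for some $\psi$ and some $\kappa>0$. Since

$$
zI-G_0=z'\big[(e^\kappa-1)I-(G_0/z'-I)\big],
$$

Lemma 3.3 bounds the inverse by $C/\kappa$.

If $\delta\ge1/(100d^2)$, we take $\psi=\phi$ and $\kappa=\delta^2/(4d)\ge c\delta/d^3$. This is allowed because $|m|\kappa\le\vartheta^2/(4d)$ by (5).

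Otherwise $|g|=\delta$. We take for $z'$ the point with argument $\xi$ on $\Gamma_0$ if $g>0$, and on $\Gamma_{2\phi}$ if $g<0$. Then $\kappa\ge c\phi\delta$. ∎

## 4 An energy estimate

Invertibility of $sI-A(z)$ on $\Gamma$ does not rule out poles of $G$. For that we need a uniqueness result. In this section $A$ is a symbol and $A(1)$ is irreducible, with stationary vector $(\pi_k)$.

For an edge $e$ that starts at $k=k(e)$, let $\nu_e=\pi_kq_e$. These numbers form a circulation, so $\nu_e=\sum_{\gamma\ni e}\nu_\gamma$ for a finite family $\mathcal C$ of simple directed cycles with weights $\nu_\gamma>0$. A loop counts as a cycle of length one. Every simple cycle has at most $d$ edges.

### 4.1 Shifting the levels

A cycle that goes up and comes back down may be arbitrarily fast, and off the unit circle it would produce an arbitrarily large error term. We remove as much of this motion as possible by shifting the level in phase $k$ by $h_k$. An edge $e:k\to j$ then has displacement

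$$
b_e=a_e+h_j-h_k.
$$

When an edge is traversed backwards, its displacement is $-b_e$.

**Lemma 4.1.** *There exist $h\in\{0,\dots,d-1\}^d$ and a family $\mathcal C'$ of simple cycles, which may traverse edges backwards, with weights $\nu'_\gamma>0$, such that:*

1. *$\sum_{\gamma\in\mathcal C',\,\gamma\ni e}\nu'_\gamma\le\nu_e$ for every edge, with equality if $b_e\ne0$;*
2. *every step of every cycle in $\mathcal C'$ has nonnegative displacement.*

*Proof.* Let $h$ minimize $\sum_e\nu_e|b_e|$ over $\mathbb R^d$. Replace $h$ with $\lfloor h+U\mathbf 1\rfloor$, where $U$ is uniform on $[0,1]$. Each $b_e$ is rounded to a neighboring integer and keeps its mean, so the expected cost is unchanged. Hence there is an integer minimizer.

The entries of an integer minimizer take consecutive values. Otherwise, lowering all entries above a gap by one would decrease $|b_e|$ on every edge across the gap, and such an edge exists by irreducibility. After adding a constant, we have $0\le h_k\le d-1$.

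The optimality condition gives a circulation $f$ with $|f_e|\le\nu_e$, and with $f_e=\nu_e\operatorname{sgn}b_e$ when $b_e\ne0$. We reverse the edges with $f_e<0$ and decompose $|f|$ into simple cycles. ∎

We call a cycle *flat* if $b_e=0$ on all its edges.

### 4.2 A pointwise inequality

For $z=e^{\eta+i\xi}\in\Gamma$ and $x\in\mathbb C^d$, we put

$$
y_e=z^{b_e}x_j-x_k\quad(e:k\to j),\qquad\mathcal E=\sum_e\nu_e|y_e|^2.
$$

We set $Z_\gamma=0$ if $\gamma$ is flat, and $Z_\gamma=|\eta|\max_{k\in\gamma}|x_k|$ otherwise.

**Lemma 4.2.** *The following inequalities hold:*

$$
\sum_{\gamma\in\mathcal C}\nu_\gamma Z_\gamma^2\le Cd\phi^2\,\mathcal E,\tag{6}
$$

$$
\Re\Big(e^{-i\phi}\sum_e\nu_e\,y_e\,\overline{x_{k(e)}}\Big)\le\Big(-\frac1{10}+Cd^2\phi\Big)\mathcal E.\tag{7}
$$

*Proof.* Let $Y_\gamma=\sum_{e\in\gamma}|y_e|$. By the Cauchy–Schwarz inequality,

$$
\sum_{\mathcal C}\nu_\gamma Y_\gamma^2\le d\,\mathcal E,\qquad\sum_{\mathcal C'}\nu'_\gamma Y_\gamma^2\le d\,\mathcal E.\tag{8}
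$$

Take a cycle of either family, with vertices $k_0,\dots,k_\ell=k_0$, starting at any vertex. Let $n_p$ be the shifted displacement of its first $p$ steps, and let $m=n_\ell$. The shifts telescope, so $|n_p|<2d$ and $|m|\le d$. By Lemma 3.1, $\frac12\le|z|^n\le2$ for $|n|\le4d$.

Put $v_p=z^{n_p}x_{k_p}$. The increments $v_{p+1}-v_p$ are bounded multiples of the $y_e$, so $|v_p-v_0|\le CY_\gamma$. Moreover $v_\ell=z^mv_0$. Choose $\vartheta\in[-\pi,\pi]$ with $\vartheta\equiv m\xi$, so that $|z^m-1|\ge c|\vartheta|$. Using (5), we obtain

$$
|x_{k_p}|\le C(|x_{k_0}|+Y_\gamma),\qquad|\vartheta x_{k_0}|\le CY_\gamma,\qquad|m\eta x_{k_0}|\le C\phi Y_\gamma.\tag{9}
$$

A cycle in $\mathcal C'$ has at most $m$ edges with $b_e\ne0$, because its displacements are nonnegative integers with sum $m$. Lemma 4.1, (8) and (9) therefore give

$$
\sum_{e:\,b_e\ne0}\nu_e\,\eta^2|x_{k(e)}|^2\le C\phi^2\sum_{\mathcal C'}\nu'_\gamma Y_\gamma^2\le Cd\phi^2\mathcal E.
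$$

Every non-flat $\gamma\in\mathcal C$ contains an edge $e$ with $b_e\neq0$, and (9) gives $Z_\gamma^2\le C\eta^2(|x_{k(e)}|^2+Y_\gamma^2)$. Summing over $\gamma$ proves (6).

For $\gamma\in\mathcal C$, we compare

$$
T_\gamma=\sum_{e\in\gamma}y_e\overline{x_{k(e)}}\qquad\text{and}\qquad T'_\gamma=\sum_{p=0}^{\ell-1}(v_{p+1}-v_p)\overline{v_p}.
$$

Corresponding terms differ by the factor $|z|^{2n_p}$, which equals $1$ on a flat cycle. Hence $|T_\gamma-T'_\gamma|\le CdZ_\gamma Y_\gamma$. By (6) and (8),

$$
\sum_{\mathcal C}\nu_\gamma|T_\gamma-T'_\gamma|\le Cd^2\phi\,\mathcal E.
$$

Next, telescoping gives

$$
\Re T'_\gamma=\tfrac12(|z|^{2m}-1)|v_0|^2-\tfrac12\sum_p|v_{p+1}-v_p|^2,\qquad\Im T'_\gamma=\Im(z^m)|v_0|^2+O(Y_\gamma^2).
$$

The first-order terms cancel on our contour. Indeed, by (5),

$$
\tfrac12(|z|^{2m}-1)+\tan\phi\,\Im(z^m)=m\eta+\vartheta\tan\phi+O(\phi\vartheta^2)=O(d\phi\vartheta^2).
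$$

Together with (9), this yields

$$
\Re(e^{-i\phi}T'_\gamma)\le-\tfrac1{10}\sum_{e\in\gamma}|y_e|^2+Cd\phi Y_\gamma^2.
$$

We multiply by $\nu_\gamma$, sum over $\mathcal C$ and use (8) to get (7). ∎

### 4.3 Uniqueness

Let $\Sigma^+=\{s\neq0:|\arg s-\phi|<\pi/2-\phi/2\}$. On this sector, $\Re(e^{-i\phi}s)\ge|s|\sin(\phi/2)$.

**Proposition 4.3.** *Let $c_*$ be sufficiently small and let $s\in\Sigma^+$. Suppose that $u$ is a $\mathbb C^d$-valued function that is analytic outside $\Gamma$, continuous up to $\Gamma$, and zero at infinity. If $(sI-A(z))u(z)$ is constant on $\Gamma$, then $u=0$.*

*Proof.* Let $\mu$ be the harmonic measure of $\Gamma$ seen from infinity. Thus $\int f\,d\mu=f(\infty)$ for every $f$ that is analytic outside $\Gamma$, including at infinity, and continuous up to $\Gamma$. Norms and inner products below are those of $L^2(\mu)$.

We first construct an operator that corrects the lack of orthogonality of the powers of $z$. For $0\le n'\le n<d$,

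$$
\langle z^{-n},z^{-n'}\rangle=\int z^{-(n-n')}|z|^{-2n'}d\mu=\delta_{nn'}+O(\phi).
$$

So the Gram matrix of $1,z^{-1},\dots,z^{-(d-1)}$ is within $Cd\phi\le\frac12$ of the identity. For $f\in L^2(\mu)$, define $Ef$ in the span of these functions by

$$
\langle Ef,z^{-n}\rangle=\langle f,(1-|z|^{2n})z^{-n}\rangle,\qquad0\le n<d.
$$

Then

$$
\langle f-Ef,z^{-n}\rangle=\int z^nf\,d\mu.\tag{10}
$$

If $p=\sum_nc_nz^{-n}$, the bound on the Gram matrix gives $\|\sum_nc_nn^jz^{-n}\|\le2d^j\|p\|$. Expanding $|z|^{2n}=e^{2n\eta}$, we get

$$
|\langle Ef,p\rangle|\le2\|p\|\sum_{j\ge1}\frac{(2d)^j}{j!}\|\eta^jf\|.
$$

Since $|\eta|\le\tan\phi/(100d)$, it follows that

$$
\|Ef\|\le5d\,\|\eta f\|\le\tfrac1{20}\tan\phi\,\|f\|.\tag{11}
$$

Now put $x_k=z^{-h_k}u_k$, and regard $y_e$, $\mathcal E$ and $Z_\gamma$ as functions on $\Gamma$. By (2) and the hypothesis, $sx_k-\sum_{e:\,k(e)=k}q_ey_e$ is a constant multiple of $z^{-h_k}$. By (10) it is orthogonal to $x_k-Ex_k$, since $\int u_k\,d\mu=0$. Multiplying by $\pi_k$ and summing, we find

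$$
s\sum_k\pi_k\langle x_k,x_k-Ex_k\rangle=\sum_e\nu_e\langle y_e,x_{k(e)}\rangle-\sum_e\nu_e\langle y_e,Ex_{k(e)}\rangle.\tag{12}
$$

We split the last sum over the cycles of $\mathcal C$.

- On a flat cycle $\sum_{e\in\gamma}y_e=0$, so we may replace $x_{k(e)}$ with $x_{k(e)}-x_{k_0}$. Its contribution is at most $\nu_\gamma\|E\|\big(\sum_{e\in\gamma}\|y_e\|\big)^2$.
- By (11), a non-flat cycle contributes at most $5d\,\nu_\gamma\|Z_\gamma\|\sum_{e\in\gamma}\|y_e\|$.

By the Cauchy–Schwarz inequality and (6), the total is at most $Cd^2\phi\int\mathcal E\,d\mu$.

Finally we multiply (12) by $e^{-i\phi}$ and take real parts. By (7) and (11),

$$
|s|\Big(\sin\frac\phi2-\frac{\tan\phi}{20}\Big)\sum_k\pi_k\|x_k\|^2\le\Big(-\frac1{10}+Cc_*\Big)\int\mathcal E\,d\mu.
$$

We fix $c_*$ so small that the right-hand side is nonpositive and all earlier requirements hold. Then $x=0$ on $\Gamma$, and so $u=0$. ∎

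## 5 Analytic continuation of the first-passage transform

The bound of Corollary 3.4 is not integrable near the roots of unity, so we need some cancellation. We use a standard fact from systems theory [8]. Let $p$ be rational of degree at most $n$, bounded on $\mathbb R$ and zero at infinity. Let $p_+$ be the sum of its partial fractions with poles in the lower half-plane. Then

$$
\sup_{\mathbb R}|p_+|\le2n\sup_{\mathbb R}|p|.\tag{13}
$$

Indeed, $\sup|p_+|$ is at most twice the sum of its Hankel singular values. There are at most $n$ nonzero ones, and each is at most $\sup|p|$.

**Lemma 5.1.** *If $r$ is rational of degree at most $n$, $r(0)=0$ and $|r|\le1$ on $[-1,1]$, then $\big|\int_{-1}^1r(x)\,dx/x\big|\le Cn$.*

*Proof.* Let $p(y)=r(2y/(1+y^2))$. Then $|p|\le1$ on $\mathbb R$, $p(0)=p(\infty)=0$ and $p(1/y)=p(y)$. Changing variables, we get

$$
\int_{-1}^1r(x)\frac{dx}x=\frac12\int_{\mathbb R}p(y)\frac{dy}y-\int_{-1}^1\frac{2y\,p(y)}{1+y^2}\,dy=\pi i\,p_+(0)+O(1).
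$$

The result follows from (13). ∎

**Theorem 5.2.** *There are $\theta=c/d^2$ and $M=\exp(Cd^3\log d)$ such that, for every level-independent QBD with $d$ phases, $G$ extends analytically to $\Sigma_\theta$. For every $s\in\Sigma_\theta$ and every $k$,*

$$
\sum_j\big|G_{kj}(s)-G_{kj}(|s|)\big|\le M\rho_k(|s|).\tag{14}
$$

*In particular, $\|G(s)\|_\infty\le M+1$.*

*Proof.* We take $\theta=\phi/4$. By conjugation symmetry, it suffices to continue $G$ to $\Sigma^+$ and to prove (14) for $\arg s\ge0$. We assume at first that $A(1)$ is irreducible.

*Meromorphic continuation.* For real $s>0$, Lemma 3.3 shows that both factors in (3) are invertible on the region swept by $\Gamma_\psi$, $0\le\psi\le\phi$. Hence the eigenvalues of $G(s)$ lie inside $\Gamma$. By Lemma 2.1, $L_s(z)$ is invertible on and inside $\Gamma$.

Fix $\sigma>0$ and write $G_0=G(\sigma)$. For $s\in\Sigma^+$ and $z\in\Gamma$, let

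$$
W(z)=(sI-A(z))^{-1}(\sigma I-A(z))=I+(\sigma-s)(sI-A(z))^{-1}.
$$

We define two analytic functions on $\Sigma^+$:

$$
X(s)=\frac1{2\pi i}\oint_\Gamma W(z)(zI-G_0)^{-1}dz,
$$

$$
Y(s)=\frac1{2\pi i}\oint_\Gamma(zI-G_0)W(z)(zI-G_0)^{-1}dz.
$$

For real $s>0$, (3) gives $(zI-G(s))W(z)(zI-G_0)^{-1}=L_s(z)^{-1}L_\sigma(z)$, which has zero integral. Therefore $(G(s)-G_0)X(s)=Y(s)$. Since $X(\sigma)=I$, the formula

$$
G=G_0+YX^{-1}
$$

continues $G$ meromorphically to $\Sigma^+$.

*Absence of poles.* Away from the poles, (3) still holds, so no eigenvalue of $G(s)$ meets $\Gamma$. By connectedness they all remain inside. Thus $u_s(z)=(zI-G(s))^{-1}G(s)$ is analytic outside $\Gamma$ and zero at infinity. It satisfies

$$
(sI-A(z))u_s(z)=A_{-1}/z-A_1G(s),\qquad\frac1{2\pi i}\oint_\Gamma u_s\,dz=G(s).
$$

Suppose that $G$ has a pole of order $p$ at $s_*$, with leading coefficient $G_*\neq0$. By the first identity, $(s-s_*)^pu_s$ converges uniformly on $\Gamma$ as $s\to s_*$, and hence also outside $\Gamma$. The limit $u_*$ satisfies $(s_*I-A(z))u_*=-A_1G_*$. Proposition 4.3, applied to each column, gives $u_*=0$. The second identity then gives $G_*=0$, a contradiction.

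*Bounds on $X$ and $Y$.* Let $D=\operatorname{diag}\rho(\sigma)$. From (3) and $(sI-A)^{-1}=(\sigma I-A)^{-1}W$, we obtain

$$
D^{-1}Y(s)=\frac{\sigma-s}{2\pi i}\oint_\Gamma z\,(L_\sigma(z)D)^{-1}W(z)(zI-G_0)^{-1}dz.
$$

Write $s=\sigma e^\omega$, with $\omega$ in the disc $\Delta=\{|\omega-i\phi|\le\pi/2-5\phi/8\}$. On $\Gamma$, Lemma 3.3 gives $\|W\|_\infty\le Cd^2$. Together with Lemma 2.1, it also gives $\|(L_\sigma D)^{-1}\|_\infty\le C/\sigma$.

Every entry $R(z)$ of the integrands of $X$ and $D^{-1}Y$, including the factor $\sigma-s$, is rational of degree at most $Cd$ and has no pole on $\Gamma$. By Corollary 3.4, it satisfies $|R|\le Cd^5/\delta(\xi)$. Outside the central arcs $\delta\ge1/(100d^2)$, so that part of $\Gamma$ contributes at most $Cd^7$.

The central arc at $\zeta=e^{i\xi_0}$ is symmetric under $z\mapsto\zeta^2/z$. It can therefore be written as $z(x)=\zeta(1+\lambda x)/(1-\lambda x)$, $-1\le x\le1$, for some $\lambda\in\mathbb C$, and $|xz'(x)|\le C\delta$ on it. Lemma 5.1, applied to a multiple of $xR(z(x))z'(x)$, bounds its contribution by $Cd^6$. There are at most $d^2$ central arcs, so on $\Delta$

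$$
\|X\|_\infty,\ \|D^{-1}Y\|_\infty\le B:=Cd^9.
$$

*Bound on $G$.* Let $f$ be an entry of $D^{-1}(G-G_0)$, as a function of $\omega$. By Cramer's rule, both $f\det X$ and $\det X$ have modulus at most $B^d$. Hence

$$
\log^+|f|\le d\log B-\log|\det X|.
$$

We average over $\partial\Delta$ with respect to harmonic measure at $\omega=0$. Since $\log|\det X|$ is subharmonic and vanishes at $0$, the average of $\log^+|f|$ is at most $d\log B$.

A point $i\alpha$ with $0\le\alpha\le\pi/2+\phi/4$ is at distance at least $\phi/8$ from $\partial\Delta$. Its harmonic measure is therefore at most $C/\phi$ times that of $0$. As $f$ has no poles, $\log^+|f|$ is subharmonic, and so

$$
\log^+|f(i\alpha)|\le\frac C\phi\,d\log B\le Cd^3\log d.
$$

This proves (14).

*Reducible case.* We add transitions of rate $\epsilon$ and displacement $0$ between all pairs of distinct phases. The new process agrees with the old one up to an independent exponential time of rate at most $d\epsilon$. Its transform thus converges to $G(\sigma)$ for every $\sigma>0$ as $\epsilon\to0$. The bound is uniform in $\epsilon$, so Vitali's theorem gives both the continuation and (14). ∎

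**Corollary 5.3.** *With $\theta'=c/d^6$, for all $s\neq0$ with $|\arg s|\le\pi/2+\theta'$ we have*

$$
\sum_j|G_{kj}(s)-G_{kj}(0)|\le C\rho_k(|s|).
$$

*Proof.* For $\Re s\ge0$ this follows from $|e^{-s\tau}-1|\le4(1-e^{-|s|\tau})$.

Fix $\sigma>0$ and $v$ with $\|v\|_\infty\le1$, and consider $((G(s)-G(0))v)_k/\rho_k(\sigma)$ on the disc $|s-i\sigma|\le\theta\sigma/2$. By (4) and (14), this function is bounded by $CM$ on the disc and by $C$ on its right half. The two-constants theorem on the left half-disc bounds it by $CM^{C|s-i\sigma|/(\theta\sigma)}$. Since $\theta/\log M\ge c/d^6$, the claim follows. ∎

## 6 Transition probabilities with a boundary

We now attach the levels $1,2,\dots$ to a boundary of $d_0\ge d$ states, the first $d$ of which form level $0$. The rates inside the boundary form a matrix $B_0$, and those from the boundary to level $1$ form a matrix $B_1$. They are arbitrary, subject to $B_0\mathbf 1+B_1\mathbf 1=0$. Any finite number of levels, possibly with level-dependent rates, can be included in the boundary.

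Let $P(t)$ be the matrix of transition probabilities among the boundary states. Censoring the other states gives, for $\Re s>0$,

$$
\widehat P(s)=S(s)^{-1},\qquad S(s)=sI-B_0-B_1\begin{bmatrix}G(s)&0\end{bmatrix}.
$$

**Theorem 6.1.** *With $\theta''=c\,d_0^{-4}d^{-42}$, the transform $\widehat P$ extends analytically to $\Sigma_{\theta''}$, and $\|s\widehat P(s)\|_\infty\le C/\theta''$ there.*

*Proof.* In the right half-plane $\|\widehat P(s)\|_\infty\le1/\Re s$. By conjugation and rescaling of time, it is enough to bound $S(s)^{-1}$ on a disc of radius $2\theta''$ around $s=i$. We put

$$
r=S(1)\mathbf 1=\mathbf 1+B_1\rho(1),\qquad\kappa=B_1(\mathbf 1-G(0)\mathbf 1),\qquad J(t)=B_1\begin{bmatrix}F'(t)&0\end{bmatrix}\ge0.
$$

*Smoothness of the excursion lengths.* We have

$$
F''(t)=\frac1{2\pi i}\int se^{st}(G(s)-G(0))\,ds
$$

along the rays $\arg s=\pm(\pi/2+\theta')$. Corollary 5.3 and (4) give $\sum_j|J'_{kj}(t)|\le Cr_k\big((\theta't)^{-2}+(\theta't)^{-3}\big)$. Hence

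$$
\sum_j\int_{1/d_0}^\infty|J'_{kj}(t)|\,dt\le K_0r_k,\qquad K_0=Cd_0^2d^{18}\ge d_0.\tag{15}
$$

We set $n=\lceil128K_0\rceil$ and $\epsilon=1/(16n^2)$.

*Choice of a row.* Let $\|x\|_\infty=1$ and $H(\alpha)=\max_j\Re(e^{-i\alpha}x_j)$. Choose $\alpha_0$ with $H(\alpha_0)=1$. The arguments of the $x_j$ leave a gap of length at least $2\pi/d_0$. So $H\le\cos(\pi/(2d_0))$ on some interval $[\alpha_1-\pi/d_0,\alpha_1]\subset(\alpha_0,\alpha_0+2\pi)$.

Let $\alpha$ maximize $H(\alpha)e^{\epsilon(\alpha-\alpha_0)}$ on $[\alpha_0,\alpha_1]$. Since $e^{2\pi\epsilon}\cos(\pi/(2d_0))<1$, we have $\alpha\le\alpha_1-\pi/d_0$. Therefore

$$
H(\alpha)\ge1-2\pi\epsilon,\qquad H(\alpha+t)\le e^{-\epsilon t}H(\alpha)\quad(0\le t\le1/d_0).\tag{16}
$$

Let $k$ attain the maximum in $H(\alpha)$. Differentiating $\Re(e^{-i(\alpha+t)}x_k)\le e^{-\epsilon t}H(\alpha)$ at $t=0$ gives $\Re(ie^{-i\alpha}x_k)\ge\epsilon H(\alpha)$.

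*Lower bound on that row.* We have

$$
(S(i)x)_k=(i+\kappa_k)x_k+\sum_{j\ne k}(B_0)_{kj}(x_k-x_j)+\sum_j\int_0^\infty(x_k-e^{-it}x_j)J_{kj}(t)\,dt.
$$

We multiply by $e^{-i\alpha}$ and take real parts. Define

$$
V_1=1+\kappa_k+\sum_j\int_0^{1/d_0}tJ_{kj}\,dt,\qquad V_2=\sum_j\int_{1/d_0}^\infty J_{kj}\,dt,
$$

so that $r_k\le V_1+V_2$. By (16), all terms except the integrals over $t>1/d_0$ contribute at least $\epsilon V_1/4$ in total.

For $t>1/d_0$, put $t_j=t+\alpha-\arg x_j$. The coefficient of $J_{kj}(t)$ is

$$
H(\alpha)-|x_j|\cos t_j\ge-2\pi\epsilon+\frac{1-\cos t_j}2\ge-2\pi\epsilon+\frac{1-\cos nt_j}{2n^2}.
$$

By (15) and integration by parts, $\sum_j\big|\int_{1/d_0}^\infty\cos(nt_j)J_{kj}\,dt\big|\le2K_0r_k/n$. So these integrals contribute at least $\epsilon V_2-\epsilon r_k/8$. Altogether, $|(S(i)x)_k|\ge\epsilon r_k/8$.

*Conclusion.* With $R=\operatorname{diag}r$, we have proved $\|S(i)^{-1}R\|_\infty\le8/\epsilon$. Corollary 5.3 and Cauchy's estimate give $\|R^{-1}S'(s)\|_\infty\le C/\theta'$ for $|s-i|\le\theta'/4$. Since $r\ge\mathbf 1$, a Neumann series gives $\|S(s)^{-1}\|_\infty\le16/\epsilon$ for $|s-i|\le c\epsilon\theta'$. This radius has order $d_0^{-4}d^{-42}$. ∎

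## 7 Abate–Whitt methods that are uniform in time and rates

### 7.1 Construction

Contour quadratures such as [14] could now be used, but they require values of $G$ in the left half-plane. We keep instead equispaced nodes on a vertical line, as in the Euler method [1], and use a Gaussian window, a device from sampling theory [13]. The analytic continuation then enters only the error analysis.

Given $0<\theta\le1$ and $\Lambda\ge1$, let $\omega_0=12\Lambda/\theta$. Let $\chi$ be the convolution of the indicator of $[-\omega_0,\omega_0]$ with the centered normal density of variance $32\Lambda$. We take

$$
\beta_n=\Lambda+i\pi n,\qquad w_n=\tfrac12e^{\beta_n}\chi(\pi n),\qquad n\in\mathbb Z,\ |\pi n|\le2\omega_0.\tag{17}
$$

This method has $N\le17\Lambda/\theta$ nodes.

**Lemma 7.1.** *Let $f$ be continuous with $|f|\le1$ on $(0,\infty)$. Suppose that $s\widehat f(s)$ is analytic and bounded by $M\ge1$ on $\Sigma_\theta$. Then the method (17) satisfies $|f(t)-f_N(t)|\le CM\theta^{-2}e^{-\Lambda}$ for every $t>0$.*

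*Proof.* The hypotheses are invariant under rescaling of time, so we may take $t=1$. We deform the Bromwich line to the rays $\arg s=\pm(\pi/2+3\theta/4)$, joined by an arc of the unit circle. This shows that $f(1+x)$ is analytic and bounded by $CM/\theta$ on the rectangle $|\Re x|\le\frac12$, $|\Im x|\le\theta/4$.

For $|\omega|\ge\omega_0$ we have $\chi(\omega)\le\exp(-(|\omega|-\omega_0)^2/(64\Lambda))$. Extending the sum in (1) to all $n\in\mathbb Z$ therefore changes it by at most $Ce^{-\Lambda}$. By Poisson summation, the extended sum equals

$$
\int_{-1}^\infty f(1+x)e^{-\Lambda x}\sum_{k\in\mathbb Z}K(x+2k)\,dx,\qquad K(x)=\frac{\sin\omega_0x}{\pi x}e^{-16\Lambda x^2}.
$$

The range $x\ge3/2$ contributes at most $C\omega_0e^{-3\Lambda/2}$. For $x<3/2$, the terms with $|x+2k|\ge1/2$ contribute at most $Ce^{-3\Lambda}$. What remains is

$$
\int_{-1/2}^{1/2}f(1+x)e^{-\Lambda x-16\Lambda x^2}\,\frac{e^{i\omega_0x}-e^{-i\omega_0x}}{2\pi ix}\,dx.
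$$

We indent the path below $0$. We then move the term with $e^{i\omega_0x}$ to the upper boundary of the rectangle and the other term to the lower boundary. The residue at $0$ gives $f(1)$. The horizontal sides contribute at most $CM\theta^{-2}e^{-3\Lambda/2}$, and the vertical sides at most $CM\theta^{-1}e^{-5\Lambda/2}$. ∎

**Theorem 7.2.** *Let $0<\varepsilon\le1/2$.*

1. *There is an Abate–Whitt method, depending only on $d$ and $\varepsilon$, with*
$$N\le Cd^2\big(\log(1/\varepsilon)+d^3\log d\big)$$
*nodes, that approximates every entry of $F(t)$ within $\varepsilon$, for every level-independent QBD with $d$ phases and every $t>0$.*
2. *There is an Abate–Whitt method, depending only on $d$, $d_0$ and $\varepsilon$, with $N\le Cd_0^4d^{42}\log(d_0/\varepsilon)$ nodes, that approximates every entry of $P(t)$ within $\varepsilon$, for every model of Section 6 and every $t>0$.*

*In both cases all nodes lie in the open right half-plane.*

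*Proof.* We apply Lemma 7.1 with the angle $\theta$ and the bound $M$ supplied by Theorem 5.2 or Theorem 6.1, and with $\Lambda=\log(CM/(\theta^2\varepsilon))$. ∎

### 7.2 Lower bounds

**Theorem 7.3.** *Let $d\ge11$.*

1. *For every $\theta>2\pi/(d(d-2))$, there is a QBD with $d$ phases whose transform $G$ has a pole in $\Sigma_\theta$.*
2. *There is a QBD with $d$ phases and rational $G$ with the following property. If an Abate–Whitt method approximates every entry of $F(t)$ within $\varepsilon\le d^{-12}$ for all $t>0$, then $N\ge cd^2\log(1/\varepsilon)$.*

*Proof.* Let $d_-=\lfloor(d-1)/2\rfloor$, $d_+=d_-+1$ and $\alpha=\pi/(d_+d_-)$. For $0<r<1$, put $p=r^{d_+}$. We use up phases $1,\dots,d_+$ and down phases $j\in\mathbb Z/d_-\mathbb Z$; if $d$ is even, one phase is left unused. Jumps occur at rate $1$, as follows.

- From an up phase $k>1$, the level increases and the phase becomes $k-1$.
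- From the up phase $1$, the level increases. The phase becomes the up phase $d_+$ with probability $p$, and the down phase $0$ otherwise.
- From a down phase $j$, the level decreases and the phase becomes $j+1$.

Starting in the up phase $k$, the process makes $U=k+d_+\ell$ upward jumps with probability $(1-p)p^\ell$, for $\ell\ge0$. It reaches level $0$ after $2U+1$ jumps in total, in the down phase $U+1$.

Since $d_+$ and $d_-$ are coprime, we can write $e^{2i\alpha}=\zeta_+\zeta_-$ with $\zeta_\pm^{d_\pm}=1$. Let $\lambda=\sqrt r\,e^{i\alpha}$ and

$$
f(t)=\frac1{1-p}\sum_{k\text{ up}}\ \sum_{j\text{ down}}(r\zeta_+)^k\zeta_-^{\,j-1}F_{kj}(t).
$$

Then

$$
s\widehat f(s)=\sum_{U\ge1}\frac{\lambda^{2U}}{(1+s)^{2U+1}}=\frac{\lambda^2}{(1+s)\big((1+s)^2-\lambda^2\big)}.
$$

So $G$ has a pole at $\lambda-1$. As $r\to1$, its argument tends to $\pi/2+\alpha/2$. Since $d_+d_-\ge d(d-2)/4$, the first claim follows.

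For the second claim we take $r=\cos^2\alpha$, so that $\lambda-1=-\sin^2\alpha+i\sin\alpha\cos\alpha$. Partial fractions give

$$
f(t)-f(\infty)=\frac{e^{(\lambda-1)t}}{2(\lambda-1)}-\frac{e^{-(\lambda+1)t}}{2(\lambda+1)}+e^{-t}.
$$

Since $\alpha\le\pi/30$, the first coefficient has modulus greater than $4$. The other two terms have total modulus at most $\frac32e^{-t}$. Thus $\Re(f(t)-f(\infty))$ alternates in sign along a sequence of times with spacing $\pi/(\sin\alpha\cos\alpha)$, and its modulus at these times exceeds $e^{-t\sin^2\alpha}$.

By linearity, and because $1-p\ge\sin^2\alpha$, we have

$$
|f-f_N|\le d_+d_-\,\varepsilon/\sin^2\alpha\le d^6\varepsilon\le\sqrt\varepsilon.
$$

Hence $\Re(f_N(t)-f(\infty))$ changes sign at least $\frac{\cot\alpha}{2\pi}\log(1/\varepsilon)-2$ times.

On the other hand, (1) shows that $f_N(t)$ is a rational function of $t$ of degree at most $3N$. So there are at most $6N$ sign changes. Since $\cot\alpha\ge cd^2$, the claim follows. ∎

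**Remark 7.4.** The weights in (17) are as large as $e^\Lambda/2$, so the transform must be evaluated with $O(\Lambda)$ digits. This precision is also independent of the rates and of $t$. The method is designed for the proof, and we make no claim about its performance in double precision.

## 8 Conclusions

We have shown that the first-passage transform of a level-independent QBD with $d$ phases is analytic and bounded in a sector that depends only on $d$. The sector extends beyond the imaginary axis by an angle of order $d^{-2}$, compared with $\pi/d$ for finite Markov chains. As a result, the number of transform evaluations need not grow with the time horizon or the stiffness of the model. For first-passage distributions at high accuracy, its order is exactly $d^2\log(1/\varepsilon)$.

Several questions remain open. We have not determined the best constant in the angle, and we do not know whether the term $d^5\log d$ can be removed. The exponents in Theorem 6.1 are presumably far from optimal. It would also be useful to compute methods for these sectors with moderate weights, for instance with the AAA-based procedure of [6].
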